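\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bfseries Probability and Tail of Quasi-synchronization in Multi-dimensional Hegselmann--Krause Dynamics with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise synchronizes the Hegselmann--Krause (HK) dynamics almost surely in a cube and in the plane, but may fail to do so in $\RR^d$, $d\ge3$. We give sharp forms of these facts for a fixed number of agents and $d\ge2$. The noise is i.i.d.\ and centered, its covariance is nonsingular, and the diameter of its support is at most the confidence threshold. It need not be symmetric or have a density. In $\RR^d$, for each initial state, either the quasi-synchronization time $T$ has an exponential tail, or $\PP\{T>t\}\sim h/\log t$ when $d=2$, while $\PP\{T=\infty\}>0$ and $\PP\{t<T<\infty\}\sim h\,t^{1-d/2}$ when $d\ge3$, with $h>0$. For $d\ge3$, $\PP\{T<\infty\}$ is comparable to an explicit product over the minimum spanning tree of the initial opinions. In a large cube of side $2L$, the worst-case mean of $T$ is $O(L^2\log L)$ for $d=2$ and $O(L^d)$ for $d\ge3$, and these orders are attained if the noise has independent coordinates. For $d\ge4$ these statements assume a reachability condition that excludes coarse lattice noise.
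\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model \cite{HK}, each agent repeatedly moves to the average of the opinions lying within a confidence threshold $\epsilon$ of its own. Without noise, the population may freeze into several groups. Bounded noise can remove this fragmentation and bring all opinions permanently within $\epsilon$ of each other, which is called quasi-synchronization. This was proved for an interval in \cite{SCH} and for the line in \cite{SGCC}. The mechanism is that separated groups perform random walks until they meet. The same picture is used for continuous-time models in \cite{GPY,WLEC}.

The closest earlier work is by Su, Jiang, Yu and Chen \cite{SJYC}, who studied the quasi-synchronization time $T$ in dimension $d$, for centered noise of norm at most $\epsilon/2$. In a cube they obtained $\EE T<\infty$. In $\RR^d$ with $d\le2$ they obtained $T<\infty$ a.s., and $\EE T=\infty$ for some initial states. For $d\ge3$ and symmetric noise they obtained $\PP\{T<\infty\}<1$ for some initial states. The initial states in the last two results consist of two separated groups. This leaves open which initial states are slow, how heavy the tail of $T$ is, how likely synchronization is when $d\ge3$, and how $\EE T$ depends on the size of the cube.

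We answer these questions for $d\ge2$ and any fixed number of agents. We assume that the noise is centered, with nonsingular covariance and support of diameter at most $\epsilon$. For $d\ge4$ some of the assertions also need the reachability condition (R) of Section~\ref{sec:model}. Call an initial state splittable if, with positive probability, an empty slab of width greater than $\epsilon$ separates the agents at some time.
\begin{itemize}
\item In $\RR^d$, $T$ has an exponential tail if the initial state is not splittable. If it is splittable, then $\PP\{T>t\}\sim h/\log t$ for $d=2$, while $\PP\{T=\infty\}>0$ and $\PP\{t<T<\infty\}\sim h\,t^{1-d/2}$ for $d\ge3$, with $h>0$ (Theorem~\ref{thm:tail}).
\item For $d\ge3$, uniformly over all initial states, $\PP\{T<\infty\}$ is of order $\prod_e(1+|e|/\epsilon)^{2-d}$, where $e$ runs over the edges of a minimum spanning tree of the initial opinions (Theorem~\ref{thm:prob}).
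\item In $[-L,L]^d$ with $L$ large, $\EE T$ is at most of order $L^2\log L$ for $d=2$ and $L^d$ for $d\ge3$. This is sharp in the worst case if the noise has independent coordinates (Theorem~\ref{thm:box}).
\end{itemize}

For a single random walk hitting a finite set, rates of this kind are classical \cite{Spitzer}. The difficulty is that HK groups need not merge when they meet. They can separate again, exchange agents or break up. Our main tool shows that the total number of interactions between groups has an exponential tail, uniformly in the initial state. It modifies the energy used for the deterministic model in \cite{RMF,Martinsson}. The idea of steering the system by prescribing finitely many noise values comes from \cite{SCH,SGCC}. A product over spanning trees was used for connection probabilities in uniform spanning forests in \cite{BKPS}.

Section~\ref{sec:model} introduces the model and the random walk estimates that we use. Section~\ref{sec:main} treats bounded and then unbounded space, and Section~\ref{sec:end} concludes.

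\section{Model and preliminaries}\label{sec:model}

Let $n\ge2$, $d\ge2$ and $\mathcal V=\{1,\dots,n\}$. We rescale opinions so that $\epsilon=1$. The opinion space is $[-L,L]^d$ (\emph{bounded model}) or $\RR^d$ (\emph{unbounded model}), and $[\,\cdot\,]$ denotes the nearest-point projection onto it, which is $1$-Lipschitz. Agents $i,j$ are \emph{neighbors} in $x=(x_1,\dots,x_n)$ if $|x_i-x_j|\le1$ in the Euclidean norm. Let $F_i(x)$ be the average of $x_j$ over the neighbors $j$ of $i$, including $i$, and let $D(x)=\max_{i,j}|x_i-x_j|$. The dynamics and the quasi-synchronization time are
\[
x_i(t+1)=\big[F_i(x(t))+\xi_i(t+1)\big],\qquad T=\inf\{t\ge0:D(x(t))\le1\}.
\]
The following assumption is in force throughout.
\begin{itemize}
\item[(A)] The $\xi_i(t)$ are i.i.d. Their law $\mu$ has mean zero, nonsingular covariance $\Sigma$, and support $K$ with $\diam K\le1$.
\end{itemize}
It implies $|\xi_i(t)|\le1$, and $D(x(t))\le1$ for all $t\ge T$. We say explicitly when we use the next condition.
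\begin{itemize}
\item[(R)] Every point of $\RR^d$ is at distance less than $1$ from the additive group generated by $K-K$.
\end{itemize}

\begin{rem}\label{rem:R}
Condition (R) holds if $K$ has an interior point. It also holds if $\sqrt d\,\diam K<2$, and so \emph{it is automatic for $d\le3$}. Indeed, $K-K$ contains a basis, and independent unbiased rounding of the coordinates in this basis has mean square error at most $d(\diam K)^2/4$.

Some such condition is needed. If $\mu$ is uniform on $\{\pm e_k/2\}_{k\le d}$ and $d\ge17$, two agents whose initial difference is $(1/4,\dots,1/4)$ never become neighbors in $\RR^d$. Nonsingularity is needed too, since noise supported on a hyperplane keeps two distant agents on parallel hyperplanes.
\end{rem}

Positive constants $c,C$ may change from line to line. They depend only on $n,d,\mu$ and on any indicated parameters.

We work with the Markov chain $y(t)=F(x(t))$, and write $\PP_y$ for its law from an arbitrary state $y$. Each $y_i$ moves by at most $2$ in a step.

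\begin{defn}
The \emph{clusters} of $y$ are the classes of agents with equal positions. A state with one cluster is a \emph{consensus}, and $S$ is the first time at which $y(t)$ is a consensus. Step $t\ge1$ is a \emph{contact} if two agents from different clusters of $y(t-1)$ are neighbors in $x(t)$. Let $\sigma_0=0$, let $\sigma_k$ be the time of the $k$th contact ($\infty$ if there is none), and put
\[
Y_k=y(\sigma_k),\qquad \Pi f(y)=\EE_y[f(Y_1);\sigma_1<\infty].
\]
\end{defn}

Agents in one cluster of $y(t-1)$ are always neighbors in $x(t)$. Hence consensus is absorbing, and
\begin{equation}\label{eq:ST}
S\le T\le S+1 .
\end{equation}
In a step without contact, the position of each cluster $A$ is updated by
\begin{equation}\label{eq:free}
z_A(t)=\frac1{|A|}\sum_{i\in A}[z_A(t-1)+\xi_i(t)].
\end{equation}
Distinct clusters remain distinct in such a step. Indeed, if two families of points of diameter at most $1$ have the same mean, their mean square cross distance is the sum of their variances, which is at most $\frac12+\frac12$. In particular, if $S$ is finite, it equals some $\sigma_k$.

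The \emph{free system} applies \eqref{eq:free} forever to the initial clusters. Its clusters are independent, and it agrees with $y(t)$ for $t<\sigma_1$. Let $Z_{AB}=z_A-z_B$, and let $\zeta_{AB}$ be the first $t\ge1$ at which a summand of \eqref{eq:free} for $A$ is within distance $1$ of a summand for $B$. Then $\sigma_1=\min_{A\ne B}\zeta_{AB}$, and $\zeta_{AB}=t+1$ requires $|Z_{AB}(t)|\le3$. For a fixed pair we write $Z_t$ and $\zeta$. In the unbounded model $Z_t$ is a random walk whose step law has covariance $(|A|^{-1}+|B|^{-1})\Sigma$ and contains $0$ in its support. We write $\PP_z$ when $Z_0=z$.

We use the following facts about a random walk $W_t$ in $\RR^m$, started at $0$, with bounded centered steps of nonsingular covariance. First, for $t\ge1$, $u\in\RR^m$ and any $k\ge0$, $R>0$,
\begin{equation}\label{eq:up}
\PP\{|W_t-u|\le R\}\le C_{k,R}\,t^{-m/2}(1+|u|/\sqrt t)^{-k}.
\end{equation}
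For $k=0$ this is Esseen's concentration inequality \cite{Esseen}. For general $k$ and $|u|>2R$, one half of the path must have displacement at least $|u|/4$. Apply Hoeffding's inequality to that half and the case $k=0$ to the other.

If $\cT$ is a tree on some of the free clusters in $\RR^d$, then $(Z_e)_{e\in\cT}$ is a random walk with nonsingular covariance. So \eqref{eq:up} gives, for nonnegative functions $f_e$,
\begin{equation}\label{eq:tree}
\EE\prod_{e\in\cT}f_e(Z_e(t))\le C\prod_{e\in\cT}\int k_t(u)f_e^*(Z_e(0)+u)\,du,
\end{equation}
where $k_t(u)=t^{-d/2}(1+|u|/\sqrt t)^{-d-1}$ and $f^*(z)=\sup_{|v|\le1}f(z+v)$.

Second, suppose that $0$ is in the support of the step law, and let $G$ be the closed subgroup generated by this support. Let $\varphi$ be the centered Gaussian density with the covariance of a step. Stone's local limit theorem \cite{Stone} says that, for a suitable Haar measure $\lambda$ on $G$ and every continuous compactly supported $f$ on $G$,
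\begin{equation}\label{eq:llt}
\sup_{u\in G}\Big|t^{m/2}\,\EE f(W_t-u)-\varphi(u/\sqrt t)\int f\,d\lambda\Big|\longrightarrow0 .
\end{equation}
Every point is within bounded distance of $G$. Hence there is $R_0\ge3$ such that, for all pairs of clusters and all large $t$,
\begin{equation}\label{eq:low}
\PP_z\{|Z_t|\le R_0\}\ge c\,t^{-d/2}\qquad\text{whenever }|z|\le3\sqrt t .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Case of bounded space}

Put $\Theta(L)=L^2\log L$ for $d=2$ and $\Theta(L)=L^d$ for $d\ge3$.

\begin{thm}\label{thm:box}
Consider the bounded model under (A) and (R). For all large $L$ and all initial states,
\[
\EE T\le C\,\Theta(L),\qquad \PP\{T>t\}\le Ce^{-ct/\Theta(L)}\quad(t\ge0).
\]
If the coordinates of the noise are independent, then $\sup_{x(0)}\EE T\ge c\,\Theta(L)$.
\end{thm}

We prove four lemmas, which will also be used in unbounded space. The first two hold in both models and do not need (R). Define
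\[
\cE(y)=\sum_{i<j}\min\{|y_i-y_j|^2,1\},\qquad q(y)=\#\{i<j:y_i\ne y_j\},\qquad \Phi=\min\{q,\cE+\kappa\},
\]
with $\kappa>0$ chosen below. Thus $0\le\Phi\le n^2$. Call a step from $y$ \emph{active} if it is a contact or if $\Phi(y)<q(y)$. Let $\alpha(y)$ be the probability that the step from $y$ is active.

\begin{lem}\label{lem:drop}
There are $\kappa,p\in(0,1)$ such that $\Phi$ does not increase in inactive steps and, for all $y$,
\[
\PP_y\{\text{step $1$ is active},\ \Phi(y(1))\le\Phi(y)-\kappa/2\}\ge p\,\alpha(y).
\]
\end{lem}

\begin{proof}
Fix $x$. Let $\nu(x)$ be the number of pairs that are not neighbors in $x$. Let $Q(u)$ be the sum of $|u_i-u_j|^2$ over the pairs $i<j$ that are neighbors in $x$, so that $\cE(x)=\nu(x)+Q(x)$. Let $\mathsf A$ and $\Delta$ be the adjacency and degree matrices of the neighbor graph, loops included. Then $v=F(x)-x=-\Delta^{-1}(\Delta-\mathsf A)x$, and
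\[
Q(F(x))=Q(x)-v\cdot(\Delta+\mathsf A)v\le Q(x)-2|v|^2 .
\]
For each of the finitely many graphs, $|v|^2$ and $Q(x)$ are nonnegative quadratic forms in $x$ with the same kernel. So there is $\kappa\in(0,1/4]$ such that
\begin{equation}\label{eq:energy}
\cE(F(x))\le\nu(x)+Q(F(x))\le\nu(x)+(1-4\kappa)Q(x).
\end{equation}
This is a weak form of \cite[Proposition 2.2]{Martinsson}. It implies
\begin{equation}\label{eq:PhiE}
\Phi(F(x))\le\cE(x).
\end{equation}
Indeed, if $Q(x)\ge1/4$, then $\cE(F(x))+\kappa\le\cE(x)$. Otherwise all neighbors are at distance less than $1/2$, so the neighbor relation is transitive and $q(F(x))\le\nu(x)$.

In an inactive step, $\Phi(y(1))\le q(y(1))=q(y)=\Phi(y)$. For the second claim let $\eta=\kappa/(4n^2)$. By compactness of $K$, $p_0=\inf_{u\in K}\mu\{\xi:|\xi-u|\le\eta\}$ is positive.

Suppose that $\Phi(y)<q(y)$, so that $\Phi(y)=\cE(y)+\kappa$. With probability at least $p_0^n$, all noises are within $\eta$ of $\xi_1(1)$. Then \eqref{eq:PhiE} gives
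\[
\Phi(y(1))\le\cE(x(1))\le\cE(y)+2n^2\eta=\Phi(y)-\kappa/2 .
\]

Suppose that $\Phi(y)=q(y)$ and $\alpha(y)>0$. Some two agents $i,j$ from different clusters become neighbors with probability at least $\alpha(y)/n^2$. Choose one leader in each cluster, with $i$ and $j$ among the leaders. Given the noises of the leaders, with probability at least $p_0^n$ every noise is within $\eta$ of that of its leader. When both events occur, consider the right side of \eqref{eq:energy} at $x(1)$. Pairs within clusters contribute at most $\kappa/2$ in total, the pair $i,j$ at most $1-4\kappa$, and each other pair at most $1$. Thus $\Phi(y(1))\le\cE(y(1))+\kappa\le q(y)-2\kappa$. We may take $p=p_0^n/n^2$.
\end{proof}

\begin{lem}\label{lem:contacts}
There is $\rho<1$ such that $\PP_y\{\sigma_k<\infty\}\le C\rho^k$ for all $y$ and $k$. More generally, suppose that a measurable $w\ge0$ satisfies, for all $y$,
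\[
|w(y(1))-w(y)|\le C_0\quad\PP_y\text{-a.s.},\qquad \EE_yw(y(1))\le w(y)+C_0\alpha(y).
\]
Then $\Pi^k(1+w)\le C\rho^k(1+w)$, where $C$ also depends on $C_0$.
\end{lem}

\begin{proof}
Choose $\gamma>0$ with $pe^{\gamma\kappa/2}=2$, and put $\chi=2-e^{-\gamma\Phi}\in[1,2]$. Let $I$ be the indicator that step $1$ is active. Primes denote values at $y(1)$, and other functions are evaluated at $y$. By Lemma~\ref{lem:drop}, $\chi'\le\chi$ when $I=0$, and
\[
\EE[I\chi']\le\alpha(2-2e^{-\gamma\Phi})\le\theta\alpha\chi,\qquad\text{where }\theta=1-\tfrac12e^{-\gamma n^2}.
\]
Fix $\rho\in(\theta,1)$. Take $M\ge1$ so large that $u=w+M$ satisfies $\theta(u+C_0)/\rho\le u-2C_0$. We have $\EE[(1-I)u']\le u+C_0\alpha-\alpha(u-C_0)$. Therefore
\[
\EE[\rho^{-I}\chi'u']\le\chi\big(u-\alpha(u-2C_0)\big)+\alpha\chi\,\theta(u+C_0)/\rho\le\chi u .
\]
So $\rho^{-N_t}(\chi u)(y(t))$ is a nonnegative supermartingale, where $N_t$ counts the active steps up to time $t$. Stop it at $\sigma_k$ and use $N_{\sigma_k}\ge k$. The first assertion is the case $w=0$.
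\end{proof}

\begin{lem}\label{lem:reach}
Consider the unbounded model under (R). For every $R$ there are an integer $m(R)$ and $c_R>0$ such that
\begin{itemize}
\item[(i)] $\PP_z\{\zeta\le m(R)\}\ge c_R$ for every pair of clusters and all $|z|\le R$;
\item[(ii)] $\PP_y\{S\le m(R)\}\ge c_R$ for every state $y$ of at most $n$ agents with $D(y)\le R$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $z$, choose $m\ge1$ and $u_s,v_s\in K$ with $|z+\sum_{s=1}^m(u_s-v_s)|<1$. Suppose that, for all $s\le m$, the noises in $A$ are close enough to $u_s$ and those in $B$ are close enough to $v_s$. This event has positive probability, and it forces $\zeta\le m$ for all starting points near $z$. Compactness gives (i).

(ii) If $y$ is not a consensus, then by (i) the first active step occurs within a bounded time with probability bounded below. By Lemma~\ref{lem:drop}, the same holds for a decrease of $\Phi$ by $\kappa/2$. The diameter grows by a bounded amount meanwhile, so we can repeat the argument with a larger $R$. Since $0\le\Phi\le n^2$, a consensus is reached after at most $2n^2/\kappa$ such decreases.
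\end{proof}

\begin{lem}\label{lem:meet}
There is $\delta\in(0,1/20)$ such that the following holds for large $\ell$. Let two free clusters in $\RR^d$ start within $\delta\ell$ of a point $o$. With probability at least $c\,\ell^2/\Theta(\ell)$, there is $s\le\ell^2$ such that $|Z_s|\le R_0$ and both clusters stay within $\ell/4$ of $o$ up to time $s$.
\end{lem}

\begin{proof}
Let $m=\lfloor\delta^2\ell^2\rfloor$, and let $J$ count the times $s\in[m,2m]$ with the stated property. If a cluster leaves the ball by time $s$, then in one of the two halves of $[0,s]$ it moves at least $\ell/10$ from its position at the start of that half. By Kolmogorov's inequality this has probability at most $C\delta^2$. Applying \eqref{eq:up} to the other half and using \eqref{eq:low}, we see that $s$ is counted with probability at least $(c-C\delta^2)s^{-d/2}$. Fix $\delta$ small, so that $\EE J\ge c\,m^{1-d/2}$. The strong Markov property at the first counted time and \eqref{eq:up} give $\EE J\le C\,\PP\{J>0\}\sum_{s=1}^ms^{-d/2}$. The claim follows.
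\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
\emph{Upper bounds.} Consider a free cluster $A$, and let $u(t)$ be its path with the same noise and no projection. Fix $\delta'>0$. By Donsker's theorem, with probability at least $c_{\delta'}$, uniformly in $z_A(0)$, the path $u$ stays within $\delta'L$ of the linear path that goes from $z_A(0)$ to $0$ in $\lfloor L^2\rfloor$ steps.

Work on this event. A coordinate of $z_A-u$ can increase only when that coordinate of $z_A$ is below $-L+1$, hence only when the coordinate of $z_A-u$ is below $\delta'L+1$. The increase is at most $1$. With the symmetric statement, all coordinates of $z_A-u$ stay at most $\delta'L+2$ in absolute value. For small $\delta'$, the cluster therefore ends within $\delta L$ of $0$.

Do this for two clusters, and then apply Lemma~\ref{lem:meet} with $\ell=L$ and Lemma~\ref{lem:reach}(i). No projection occurs on the last two events. Thus $\PP\{\zeta\le3L^2\}\ge cL^2/\Theta(L)$ from any starting positions. Hence $\EE_y\sigma_1\le C\Theta(L)$ whenever $y$ is not a consensus. By Lemma~\ref{lem:contacts},
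\[
\EE_yS\le C\Theta(L)\sum_{k\ge0}\PP_y\{\sigma_k<\infty\}\le C\Theta(L).
\]
This is uniform in $y$, so Markov's inequality and the Markov property give the exponential bound. Now use \eqref{eq:ST}.

\emph{Lower bound.} Divide the agents into two free clusters $A,B$. Their $2d$ coordinates are independent Feller chains on $[-L,L]$. Start them independently from stationary laws.

Let $U,U'$ be consecutive values of one coordinate, $\bar\xi$ the corresponding average noise, and $\beta=|U+\bar\xi-U'|$. If $\beta>0$, then $|U'|\ge L-2$ and $|U+\bar\xi|=|U'|+\beta$. Stationarity gives
\[
\EE\bar\xi^2=\EE(U+\bar\xi)^2-\EE U'^2\ge2(L-2)\EE\beta .
\]
So $\EE|U+\bar\xi-v|-\EE|U-v|\le\EE\beta\le C/L$ for every real $v$. The function $u\mapsto\EE|u+\bar\xi|-|u|$ is nonnegative, and is at least $\EE|\bar\xi|/2$ when $|u|\le\EE|\bar\xi|/4$. Hence $U$ lies in any given unit interval with probability at most $C/L$. By independence, $\PP\{|Z_s|\le R_0\}\le CL^{-d}$ for all $s$.

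Let $\tau=\inf\{s\ge0:|Z_s|\le3\}$. If $x(0)$ is the above two-cluster state, then $T\ge\tau$. For $d\ge3$ we use $\PP\{\tau\le t\}\le C(t+1)L^{-d}$.

For $d=2$, the probability that $|Z_s|\le3$ and $z_B(s)$ is within $\sqrt L$ of the boundary is at most $CL^{-5/2}$. If $z_B(\tau)$ is farther from the boundary, no projection occurs in the next $\sqrt L/2$ steps. By \eqref{eq:low}, these steps contain on average at least $c\log L$ times with $|Z_s|\le R_0$. Consequently
\[
\PP\{\tau\le t\}\le C(t+1)L^{-5/2}+\frac{C(t+L)}{L^2\log L}.
\]
In both cases $\PP\{T>c\Theta(L)\}\ge1/2$ for small $c$. This holds for a random initial state, so some deterministic initial state has $\EE T\ge c\Theta(L)/2$.
\end{proof}

\subsection{Case of unbounded space}

From now on the opinion space is $\RR^d$. As in \cite{BKPS}, define the \emph{spread}
\[
\spr{x}=\min_{\cT}\prod_{\{i,j\}\in\cT}(1+|x_i-x_j|)\ \ge\ 1+D(x),
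\]
where $\cT$ ranges over the spanning trees on $\mathcal V$. By Kruskal's algorithm, any Euclidean minimum spanning tree attains the minimum.

\begin{thm}\label{thm:prob}
Let $d\ge3$ and assume (A). For every initial state $x$,
\[
\PP\{T<\infty\}\le C\spr{x}^{2-d}.
\]
If (R) holds, then also $\PP\{T<\infty\}\ge c\spr{x}^{2-d}$.
\end{thm}

A state $x$ is \emph{split} if there are a unit vector $\omega$ and a partition of $\mathcal V$ into nonempty sets $A,B$ such that $(x_i-x_j)\cdot\omega>1$ for all $i\in A$, $j\in B$. An initial state is \emph{splittable} if, with positive probability, $x(t)$ is split for some $t\ge0$. Projection onto a diameter shows that every $x$ with $D(x)>n-1$ is split. Put
\[
r(t)=\frac1{\log(t+2)}\quad(d=2),\qquad r(t)=(t+2)^{1-d/2}\quad(d\ge3).
\]

\begin{thm}\label{thm:tail}
Let $d\ge2$ and assume (A). For every initial state $x$ the limit
\[
h(x)=\lim_{t\to\infty}\frac{\PP\{t<T<\infty\}}{r(t)}
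\]
exists and is finite. Moreover:
\begin{itemize}
\item[(a)] If $x$ is not splittable, then $\PP\{T>t\}\le Ce^{-ct}$.
\item[(b)] If $x$ is splittable and $d=2$, then $\PP\{T<\infty\}=1$ and $h(x)>0$.
\item[(c)] If $x$ is splittable and $d\ge3$, then $\PP\{T<\infty\}<1$. If also (R) holds, then $h(x)>0$.
\end{itemize}
\end{thm}

\begin{rem}
Assume (R), and let $x$ be splittable and $\beta>0$. In the plane, $\EE(\log(1+T))^\beta<\infty$ exactly when $\beta<1$, so $T$ has no finite moment of positive order. For $d\ge3$, $\EE[T^\beta\mid T<\infty]<\infty$ exactly when $\beta<d/2-1$. Thus the conditional mean is infinite for $d=3,4$ and finite for $d\ge5$. Also for $d\ge3$, $k$ groups of bounded diameter at mutual distances of order $R$ synchronize with probability of order $R^{-(k-1)(d-2)}$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The spreads of $x$ and $F(x)$ are comparable. By \eqref{eq:ST} it suffices to estimate $\PP_y\{S<\infty\}$.

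\emph{Upper bound.} For $M\ge1$ put
\[
g(z)=(1+|z|/M)^{2-d},\qquad w(y)=\max_{\cT}\prod_{\{i,j\}\in\cT}g(y_i-y_j).
\]
The maximum is unchanged if taken over trees on the clusters. If every agent moves by at most $s$, then $w$ changes by a factor of at most $(1+2s/M)^{nd}$. Until $M$ is fixed, constants do not depend on it.

We have $g^*\le Cg$, and
\begin{equation}\label{eq:conv}
\int k_t(u)g(z+u)\,du\le Cg(z).
\end{equation}
Since $\int k_t\le C$, only the case $|z|>M$ and the region $|z+u|<|z|/2$ need checking. There $k_t(u)\le C|z|^{-d}$, and the integral of $g(z+u)$ over the region is at most $CM^{d-2}|z|^2$. This proves \eqref{eq:conv}.

Fix two clusters $A,B$, and let $z=Z_{AB}(0)$. Any spanning tree on the clusters can be made to contain the edge $AB$ by exchanging at most one edge. Since $g\le1$, the value $w_t$ of $w$ at the free system at time $t$ satisfies
\[
w_t\le\sum_{\cT\ni AB}\ \prod_{e\in\cT,\,e\ne AB}g(Z_e(t)).
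\]
At time $0$ each of these products is at most $w(y)/g(z)$. By \eqref{eq:tree} and \eqref{eq:conv},
\begin{equation}\label{eq:wt}
\EE\big[w_t;\,|Z_{AB}(t)|\le3\big]\le C(\sqrt t+|z|)^{-d}\,w(y)/g(z).
\end{equation}
Moreover,
\[
\sum_{t\ge\lfloor\sqrt M\rfloor}(\sqrt t+|z|)^{-d}\le C(M^{1/4}+|z|)^{2-d}\le CM^{(2-d)/4}g(z).
\]

Write $\Pi=\Pi_1+\Pi_2$ according to whether $\sigma_1\le\sqrt M$ or $\sigma_1>\sqrt M$. Let $\|\cdot\|$ be the operator norm associated with the norm $\sup|f|/w$. On $\{\sigma_1=t+1\}$ we have $w(Y_1)\le Cw_t$. Summing \eqref{eq:wt} over $t$ and over pairs gives $\|\Pi_2\|\le CM^{(2-d)/4}$. The bound on the change of $w$ gives
\[
\|\Pi_1^k\|\le(1+4k/\sqrt M)^{nd}\sup_y\PP_y\{\sigma_k<\infty\}.
\]
By Lemma~\ref{lem:contacts}, we can fix $k$ so that the supremum is at most $1/4$. Expanding $(\Pi_1+\Pi_2)^k$, we can then fix $M$ so large that $\|\Pi^k\|\le1/2$. Hence $\sum_j\|\Pi^j\|<\infty$. Since $w=1$ at a consensus,
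\[
\PP_y\{S<\infty\}\le\sum_{j\ge0}\Pi^jw(y)\le Cw(y)\le C\spr{y}^{2-d}.
\]

\emph{Lower bound.} We use induction on the number of clusters, the case of one cluster being trivial. Let $A,B$ be a closest pair of clusters, at distance $\ell$. Say that a later state is a \emph{merger} if $A\cup B$ is contained in one of its clusters, and so is each other cluster of $y$. We claim that, with probability at least $c(1+\ell)^{2-d}$, the chain reaches a merger $y'$ with $\max_i|y'_i-y_i|\le C(1+\ell)$.

The claim suffices. Some minimum spanning tree on the clusters of $y$ contains $AB$, and its other edges have length at least $\ell$. Hence $\spr{y'}\le C\spr{y}/(1+\ell)$. As $y'$ has fewer clusters, the strong Markov property completes the induction.

First suppose only that $A,B$ are within a fixed distance $R$. Put $R_1=R$ and $R_{j+1}=R_j+4m(nR_j)+4$. Consider the graphs that join agents at distance at most $R_j$. For some $j\le n$, the graphs for $R_j$ and $R_{j+1}$ have the same components. These components have diameter at most $nR_j$ and mutual distances greater than $R_{j+1}$, so they evolve independently for $m(nR_j)$ steps. By Lemma~\ref{lem:reach}(ii), each reaches its own consensus in that time with probability bounded below. Thus a merger occurs within $C_R$ steps with probability at least $c_R$. This proves the claim for bounded $\ell$.

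Now let $\ell$ be large. All other clusters are at distance at least $\sqrt3\,\ell/2$ from the segment joining $z_A$ and $z_B$. By Donsker's theorem, with probability at least $c$, the free clusters $A,B$ stay within $\ell/4$ of this segment for $\lfloor\ell^2\rfloor$ steps and end within $\delta\ell$ of its midpoint. By Lemma~\ref{lem:meet}, with conditional probability at least $c\ell^{2-d}$, they then come within $R_0$ of each other by time $2\ell^2$, still without leaving that neighborhood. Independently, with probability at least $c$, all other free clusters stay within $\ell/4$ of their starting points up to time $2\ell^2$. On these events there is no contact up to the first time that $|Z_{AB}|\le R_0$, because $R_0\ge3$. Applying the previous paragraph at that time proves the claim.
\end{proof}

For Theorem~\ref{thm:tail} we show that a large finite value of $S$ comes from one long wait with exactly two clusters. We begin with a planar estimate, proved with test functions in the manner of Lamperti \cite{Lamperti}. Write $|z|_*=|\Sigma^{-1/2}z|$ and $a(z)=\log^+|z|_*$.

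\begin{lem}\label{lem:plane}
Let $d=2$ and fix a pair of clusters. The limit $V(z)=\lim_t\EE_z[a(Z_t);\zeta>t]$ exists, and
\begin{gather}
\sum_{s\ge0}\EE_z[(1+|Z_s|)^{-5/2};\zeta>s]\le C,\label{eq:sum}\\
|V(z)-a(z)|\le C,\qquad V(z)=\EE_z[V(Z_1);\zeta>1],\label{eq:V}\\
\PP_z\{\zeta>t\}\le C(1+a(z))r(t),\qquad \PP_z\{\zeta>t\}/r(t)\to2V(z).\label{eq:pair}
\end{gather}
\end{lem}

\begin{proof}
Let $u(z)=\max\{1,|z|_*\}^{-1/2}$. The planar Laplacian of $|z|^{-1/2}$ is $\frac14|z|^{-5/2}$. So Taylor's formula gives, for some $R$,
\[
\EE_zu(Z_1)-u(z)\ge c(1+|z|)^{-5/2}-C\one\{|z|\le R\}.
\]
By Remark~\ref{rem:R} and Lemma~\ref{lem:reach}(i), the expected number of visits to $\{|z|\le R\}$ before $\zeta$ is uniformly bounded. Summing the inequality up to $\zeta$ and using $0\le u\le1$ gives \eqref{eq:sum}.

Since $\log|z|$ is harmonic, $\beta(z)=\EE_za(Z_1)-a(z)$ satisfies $|\beta(z)|\le C(1+|z|)^{-3}$. Moreover,
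\[
\EE_z[a(Z_t);\zeta>t]=a(z)+\sum_{s<t}\EE_z[\beta(Z_s);\zeta>s]-\EE_z[a(Z_\zeta);\zeta\le t].
\]
By \eqref{eq:sum} and $|Z_\zeta|\le4$, this expression converges and stays within $C$ of $a(z)$. The Markov property and bounded convergence give \eqref{eq:V}.

By \eqref{eq:up} and a covering argument, $\PP_z\{|Z_t|_*\le R\}\le CR^2/t$ for $R\ge1$. Taking $R=t^{1/4}$ gives
\[
\PP_z\{\zeta>t\}\le Ct^{-1/2}+4(a(z)+C)/\log t\qquad(t\ge2),
\]
which is the bound in \eqref{eq:pair}. The same estimate for small balls and Chebyshev's inequality show that $\EE_z(a(Z_t)-\frac12\log t)^2$ is bounded in $t$. By the Cauchy--Schwarz inequality, $\EE_z[a(Z_t)-\frac12\log t;\zeta>t]\to0$. This gives the limit in \eqref{eq:pair}.
\end{proof}

Put $b(y)=1+\log^+D(y)$ for $d=2$ and $b(y)=1$ for $d\ge3$. Define
\[
U(y,t)=\PP_y\{t<S<\infty\},\qquad H(y,t)=\PP_y\{t<\sigma_1\le S<\infty\}.
\]

\begin{lem}\label{lem:unif}
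For all $y$, $k\ge0$ and $t\ge0$,
\[
\Pi^kb\le C\rho^kb,\qquad \PP_y\{t<\sigma_1<\infty\}\le Cb(y)r(t),\qquad U(y,t)\le Cb(y)r(t).
\]
If $d=2$, then $S<\infty$ a.s.
\end{lem}

\begin{proof}
For $d\ge3$ the first bound is Lemma~\ref{lem:contacts}. The second follows from \eqref{eq:up}, which gives
\begin{equation}\label{eq:zeta}
\PP_z\{t<\zeta<\infty\}\le\sum_{s\ge\lfloor t\rfloor}\PP_z\{|Z_s|\le3\}\le Cr(t).
\end{equation}

For $d=2$ the second bound follows from \eqref{eq:pair}, which also shows that $\sigma_1<\infty$ a.s.\ unless $y$ is a consensus. There are a.s.\ finitely many contacts, so $S<\infty$ a.s. For the first bound let
\[
w(y)=\sum_{\{A,B\}}|A||B|\,V_{AB}(z_A-z_B),
\]
where the sum is over pairs of distinct clusters of $y$. By \eqref{eq:V}, $w(y)$ is within $C$ of the Lipschitz function $\sum_{i<j}a(y_i-y_j)$. So $w$ has bounded increments, and $1+w$ is comparable to $b$.

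Let $\tilde w$ be the same sum after one step of the free system. Then $w(y(1))-\tilde w$ is bounded, and vanishes unless step $1$ is a contact. By \eqref{eq:V},
\[
\EE_y\tilde w=w(y)+\sum_{\{A,B\}}|A||B|\,\EE[V_{AB}(Z_{AB}(1));\zeta_{AB}=1]\le w(y)+C\alpha(y).
\]
Thus Lemma~\ref{lem:contacts} applies to $w$.

Finally let $d\ge2$ and $t_k=t/(2(k+1)^2)$, so that $\sum_{k\ge0}t_k\le t$. If $t<S<\infty$, then for some $k$ we have $\sigma_{k+1}<\infty$ and $\sigma_{k+1}-\sigma_k>t_k$. Hence $U(y,t)\le C\sum_k\Pi^kb(y)\,r(t_k)$. Since $r(t_k)\le C(k+1)^{2d}r(t)$, the third bound follows.
\end{proof}

\begin{lem}\label{lem:first}
The limit $v(y)=\lim_tH(y,t)/r(t)$ exists for every $y$. It is zero unless $y$ has exactly two clusters. Under (R), it is positive if $y$ has exactly two clusters and they are sufficiently far apart.
\end{lem}

\begin{proof}
At a consensus $H=0$. There are four other cases.

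\emph{(i) $d=2$, two clusters.} Here $H(y,t)=\PP_z\{\zeta>t\}$, so $v(y)=2V(z)$. This is positive for large $|z|$ by \eqref{eq:V}.

\emph{(ii) $d=2$, at least three clusters.} Take distinct clusters $A,B,B'$, and put $Z=Z_{AB}$, $Z'=Z_{AB'}$. An increment of $a$ from $z$ has size $O((1+|z|)^{-1})$ and mean $O((1+|z|)^{-3})$. So the one-step drift of $a(Z)a(Z')$ at $(z,z')$ is at most
\[
\frac{Ca(z')}{(1+|z|)^3}+\frac{Ca(z)}{(1+|z'|)^3}+\frac{C}{(1+|z|)(1+|z'|)}.
\]
Evaluate this at time $s$, take the expectation on $\{\sigma_1>s\}$, and sum over $s<t$. Both $a(Z_s)$ and $a(Z'_s)$ are at most $C_y\log(s+2)$. By \eqref{eq:sum} and dominated convergence, the first two terms therefore contribute $o(\log t)$.

By \eqref{eq:tree}, $\EE[(1+|Z_s|)^{-3/2}(1+|Z'_s|)^{-3/2}]\le Cs^{-3/2}$. H\"older's inequality bounds the expectation of the third term by $Cs^{-1}\PP_y\{\sigma_1>s\}^{1/3}=o(1/s)$. As $a\ge0$, we obtain
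\[
\EE[a(Z_t)a(Z'_t);\sigma_1>t]=o(\log t).
\]
Outside an event of probability $O(t^{-1/2})$, the product is at least $(\log t)^2/16$. Thus $\PP_y\{\sigma_1>t\}=o(1/\log t)$.

\emph{(iii) $d\ge3$, at least three clusters.} Fix $R$. By Lemma~\ref{lem:unif} and the upper bound proved for Theorem~\ref{thm:prob}, the event $D(Y_1)>R$ contributes at most $Cr(t)R^{2-d}$ to $H(y,t)$. Otherwise three given free clusters are within $R+4$ of each other at some time $s\ge\lfloor t\rfloor$. By \eqref{eq:tree} this has probability at most $C_Rt^{1-d}=o(r(t))$. Now let $R\to\infty$.

\emph{(iv) $d\ge3$, two clusters.} By translation invariance, we may index states with these two clusters by their difference $z$. Put
\[
f(z)=\PP_z\{\sigma_1=1,\,S<\infty\},\qquad f_m(z)=\PP_z\{\sigma_1=1,\,S\le m\}.
\]
By Lemma~\ref{lem:unif}, $0\le f-f_m\le Cr(m)\one\{|z|\le3\}$. For integer $t$ we have $H(y,t)=\sum_{s\ge t}p_s$, where $p_s=\EE_z[f(Z_s);\zeta>s]$. It suffices to show that $s^{d/2}p_s$ converges. For $s>2m$ define
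\[
\phi_m(z)=\EE_z[f_m(Z_m);\zeta>m],\qquad p_s^{(m)}=\EE_z[\phi_m(Z_{s-m});\zeta>m].
\]
Thus $p_s^{(m)}$ replaces $f$ by $f_m$, and forbids contacts only in the first and last $m$ of the $s$ steps. By \eqref{eq:up},
\begin{equation}\label{eq:approx}
|p_s-p_s^{(m)}|\le Cr(m)s^{-d/2}+C\sum_{k=m}^{s-m}k^{-d/2}(s-k)^{-d/2}\le Cr(m)s^{-d/2}.
\end{equation}

Now $\phi_m(z)=\PP_z\{\sigma_1=m+1,\,S\le2m\}$. For each realization $\xi$ of $2m$ steps of noise, let $E_\xi$ be the set of $z$ for which this event occurs. It lies in the ball of radius $m+3$. It is semialgebraic, because $F$ is linear on each of finitely many sets defined by quadratic inequalities.

The group $G$ in \eqref{eq:llt} is a discrete union of parallel affine subspaces, and $\lambda$ is a multiple of Lebesgue measure on each. A semialgebraic subset of an affine space has relative boundary of measure zero. So $(E_\xi-z')\cap G$ is a bounded $\lambda$-continuity set for every $z'$. By \eqref{eq:llt}, $s^{d/2}\PP_{z'}\{Z_{s-2m}\in E_\xi\}$ converges, and by \eqref{eq:up} it is bounded uniformly in $s,z',\xi$. Integrating over $\xi$, and over $z'=Z_m$ on $\{\zeta>m\}$, shows that $s^{d/2}p_s^{(m)}$ converges. Letting $m\to\infty$ in \eqref{eq:approx} shows that $s^{d/2}p_s$ converges.

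For positivity assume (R), and let $J$ count the times $s\in[2t,3t]$ with $|Z_s|\le R_0$. For large $t$, \eqref{eq:low} gives $\EE_zJ\ge c\,r(t)$, with $c$ independent of $z$. The Markov property at time $t$ and \eqref{eq:up} give $\EE_z[J;\zeta\le t]\le Cr(t)\PP_z\{\zeta<\infty\}$. Since $\zeta\ge|z|-3$, \eqref{eq:zeta} shows that $\PP_z\{\zeta<\infty\}\to0$ as $|z|\to\infty$. Hence, for large $|z|$ and then large $t$,
\[
c\,r(t)\le\EE_z[J;\zeta>t]\le C\PP_z\{J>0,\,\zeta>t\}\le C\PP_z\{t<\zeta<\infty\}\le CH(y,t).
\]
The second and third inequalities use \eqref{eq:up} and Lemma~\ref{lem:reach}(i), respectively, at the first time counted by $J$. The last uses Lemma~\ref{lem:reach}(ii) and $D(Y_1)\le7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\emph{Existence of the limit.} The strong Markov property gives
\begin{equation}\label{eq:renew}
U(y,t)=H(y,t)+\EE_y[U(Y_1,t-\sigma_1);\sigma_1\le t/2]+\PP_y\{t/2<\sigma_1\le t<S<\infty\}.
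\end{equation}
The last term is $o(r(t))$. Indeed, it is at most $H(y,t/2)$, which is enough unless $y$ has exactly two clusters. In that case $D(Y_1)\le7$. Splitting at $\sigma_1=t-\sqrt t$ and using Lemma~\ref{lem:unif}, we bound the term by
\[
Cb(y)r(t/2)r(\sqrt t)+H(y,t-\sqrt t)-H(y,t).
\]
This is $o(r(t))$ by Lemma~\ref{lem:first}.

Let $\psi_+(y)$ and $\psi_-(y)$ be the upper and lower limits of $U(y,t)/r(t)$. Both are at most $Cb(y)$. After division by $r(t)$, the integrand in \eqref{eq:renew} is dominated by $Cb(Y_1)\one\{\sigma_1<\infty\}$, which is integrable. Fatou's lemma gives
\[
\psi_+\le v+\Pi\psi_+,\qquad\psi_-\ge v+\Pi\psi_- .
\]
Iterating and using $\Pi^kb\to0$, we obtain $\psi_+=\psi_-=\psi$, where $\psi=\sum_{k\ge0}\Pi^kv$. By \eqref{eq:ST},
\begin{equation}\label{eq:h}
h(x)=\psi(F(x))=\EE\sum_{k:\,\sigma_k<\infty}v(Y_k)<\infty .
\end{equation}

\emph{Proof of (a).} Let $S'$ be the first time that $y(t)$ is a consensus or has diameter greater than $n-1$. The walk $Z$ leaves a fixed ball in bounded expected time, so $\EE_y(S'\wedge\sigma_1)\le C$ for all $y$. Lemma~\ref{lem:contacts} gives $\sup_y\EE_yS'<\infty$. By the Markov property, $S'$ has a uniform exponential tail. If $x$ is not splittable, then $D(y(t))\le D(x(t))\le n-1$ for all $t$ a.s., and so $S=S'$.

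\emph{Proof of (b) and (c).} Almost sure finiteness for $d=2$ is in Lemma~\ref{lem:unif}. The Markov property and Fatou's lemma give $\psi(y)\ge\EE_y\psi(y(m))$ for every $m$. If $x(t)$ is split, then so is $y(t)$. It therefore suffices to prove the remaining assertions for the chain started from a split state $y$, with associated $A,B,\omega$.

As $\Sigma$ is nonsingular, there are $u,u'\in K$ with $\gamma=(u-u')\cdot\omega>0$. Fix $m$, and require that for $m$ steps the noises in $A$ be very close to $u$ and those in $B$ very close to $u'$. This has positive probability. The two groups do not interact, the gap between them grows by at least $m\gamma/2$, and their diameters stay at most $D(y)+1$. For $d\ge3$ and large $m$, the upper bound proved for Theorem~\ref{thm:prob} now gives $\PP_y\{S=\infty\}>0$.

Assume (R), which is automatic for $d=2$. By Lemma~\ref{lem:reach}(ii), with positive probability each group then reaches its own consensus in a number of steps independent of $m$. If $m$ is large, the groups cannot interact in the meantime. So, with positive probability, the chain reaches a state with exactly two clusters that are as far apart as we wish. There $\psi\ge v>0$ by Lemma~\ref{lem:first}. Hence $\psi(y)>0$.
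\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

Under (A), the clusters of the noisy HK model interact only finitely often, with an exponential bound that is uniform in the initial state and in the size of the space. Together with (R), this gives the tail asymptotics of $T$ in $\RR^d$ for splittable states and $d\ge2$, and the order of the synchronization probability for all states and $d\ge3$. Formula \eqref{eq:h} shows that, to leading order, late synchronization is due to one long wait between two clusters. For splittable states, besides the known transition between dimensions two and three, there is a second one between dimensions four and five, where the conditional mean of $T$ becomes finite.

Our constants depend on $n$, and we have not estimated this dependence. The lower bound in the cube is proved only for noise with independent coordinates. Whether $\EE T$ in a cube grows polynomially in $n$, and whether correlated coordinates can lower its order in $L$, are not settled here.

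\end{document}
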